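# Spare Centers Make Robust $k$-means Dimension-Free

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust $k$-means is known to withstand outliers when the clusters lie in balls that are far apart compared with their radii. For clusters of unit variance in $\mathbb R^p$, this asks for a separation of order $\sqrt p$. We show that the dimension disappears when the hard-thresholding version may open extra centers at a fixed price each. With the price matched to the scale of the clusters and a large enough threshold, every global minimizer has the following guarantees, all of optimal order.

- It locates a cluster with covariance at most $\sigma^2I$ to within $O(\sigma\sqrt{\varepsilon/(1-2\varepsilon)})$ under any contamination $\varepsilon<1/2$.
- If that cluster holds only a fraction $w$ of the data, it gives a list of $O(1/w)$ centers with error $O(\sigma/\sqrt w)$.
- It recovers $k$ sub-Gaussian clusters of equal mass at separation $O(\sigma\sqrt{\log k})$, if the outliers weigh at most $90\%$ of one cluster.

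We also determine how many centers are needed, over all non-decreasing losses of the distance. For clusters with covariance at most $I$ and radius at most $\sqrt p$, and for $2/p\le\varepsilon\le1/100$, the best worst-case error with $K$ centers has order $\sqrt\varepsilon+\varepsilon\sqrt{p/K}$. Finally, for one cluster and small $\varepsilon$, a split-and-merge search reaches error $O(\sigma\sqrt\varepsilon)$ in polynomial time.

## 1 Introduction

Call $\phi:[0,\infty)\to[0,\infty)$ a *loss* if it is non-decreasing, lower semi-continuous, not identically zero, and $\phi(0)=0$. Let $\mu$ be a probability measure on $\mathbb R^p$; a dataset is identified with its empirical measure. The generalized $k$-means problem with $K$ centers is

$$\min_{1\le|\mathcal C|\le K}\ \int\phi\big(\operatorname{dist}(x,\mathcal C)\big)\,\mu(dx).\tag{GKM}$$

Robust $k$-means [8, 18] attaches a penalized error vector to each observation. Eliminating these vectors gives (GKM) with the Moreau envelope of the penalty as its loss [9]. For the hard-thresholding proximal map, this loss is $\min\{t^2,\lambda^2\}$ up to a factor $1/2$. We write (RKM) for this instance.

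Georgogiannis [9] proved that two outliers can send a center to infinity, for biased and unbiased proximal maps alike. Building on [2], he also proved that the clusters survive if they lie in balls of radius $r$ whose centers are a sufficient multiple of $r$ apart. This is a severe condition in high dimension, since a cluster of unit variance has $r\approx\sqrt p$. The same factor appears in the analysis of robust Lloyd iterations on unprojected data [11], and the bias of convex M-estimators also grows with $p$ [15]. Estimators designed around filtering, spectral reduction or resilience avoid such polynomial losses [4, 5, 6, 7, 13, 16].

We ask whether the robust $k$-means objective itself can do as well. It can, provided that $K$ may exceed the number $k$ of clusters. Consider the *priced* problem

$$\min_{\mathcal C\ne\emptyset}\ \int D_{\mathcal C}(x)\,\mu(dx)+\gamma|\mathcal C|,\qquad D_{\mathcal C}(x):=\min\{\operatorname{dist}(x,\mathcal C)^2,\lambda^2\},\tag{PRKM}$$

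with $\gamma>0$. A minimizer solves (RKM) for its own number of centers, so the price only selects $K$. The objective is not new: it is facility location with penalties [3] and, for $\lambda=\infty$, DP-means [12].

**Robustness:** A group of outliers that moves a center far would gain a lot from a center of its own. At a minimizer, no such gain exceeds $\gamma$. In Section 3, we turn this into optimal, dimension-free guarantees for the centers of the heavy cells. The rates are those of the specialized estimators in [4, 6, 7, 16]. What is new, to our knowledge, is that minimizing a $k$-means risk attains them. The closest ideas are due to Hennig [10] and to Charikar, Steinhardt and Valiant [4]. The former observed that estimating the number of mixture components lets extreme outliers form their own components. The latter give each point its own parameter and penalize the complexity of the collection.

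**Number of centers:** In Section 4, we show that no choice of proximal map can replace the spare centers. We prove lower bounds for every loss, which hard thresholding matches up to constants. For sub-Gaussian clusters of radius $\sqrt p$, mass $w$ and separation $v$, the worst-case number of spare centers has order $\varepsilon p/(wv^2)$ in the range specified there.

**Computation:** As in [9], these results concern global minimizers. Section 5 gives a polynomial-time local search for the case of one cluster.

## 2 Preliminaries and optimality conditions

All proofs are deferred to the appendix. Norms are Euclidean, balls $B(b,r)$ are closed, and $C$ denotes an absolute constant. We do not optimize constants. A finite measure $\xi$ has mass $|\xi|$ and mean $m(\xi)$, and it is a *part* of $\nu$ if $0\ne\xi\le\nu$.

We allow $\lambda=\infty$ when $\mu$ has a finite second moment. A minimizer of (PRKM) exists, because the price bounds the number of centers and centers escaping to infinity can be dropped. Given a minimizer $\{c_1,\dots,c_K\}$, the points farther than $\lambda$ from every center are *rejected*. Each other point joins the cell $A_j$ of a nearest center, with ties broken in any measurable way. Put $a_j=\mu(A_j)$ and $D=D_{\mathcal C}$.

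**Lemma 1.** *Every minimizer of (PRKM) has the following properties.*

1. *$a_j>0$, and $c_j$ is the mean of $\mu$ on $A_j$.*
2. *$\frac{a_ia_j}{a_i+a_j}\|c_i-c_j\|^2\ge\gamma$ for $i\ne j$.*
3. *$\int(D(x)-\|x-z\|^2)_+\,d\mu\le\gamma$ for all $z$.*
4. *$\int_{\mathbb R^p\setminus A_i}(D(x)-\|x-z\|^2)_+\,d\mu\le a_i\|c_i-z\|^2$ for all $i$ and $z$.*
5. *$a_j\lambda^2\ge\gamma$ if $K\ge2$.*
6. *A part $\xi$ of $\mu|_{A_j}$ with mass $s$ satisfies $s\|m(\xi)-c_j\|\le\sqrt{\gamma(a_j-s)}$.*

We measure a cluster by how far the means of its parts can lie from its own mean. The definition is a variant of resilience [16].

**Definition 1** (spread). *A measure $\nu$ with mass $w\in(0,1]$ and mean $b$ has spread at most $r$ if every part $\xi$ of $\nu$ satisfies*

$$\|m(\xi)-b\|\le r\max\{1,\ w/\sqrt{|\xi|}\}.\tag{1}$$

Moments and covariances of $\nu$ always refer to $X\sim\nu/w$. We call $\nu$ *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\langle y,X-b\rangle}\le e^{\sigma^2\|y\|^2/2}$ for all $y$. Its *radius* is the essential supremum of $\|X-b\|$.

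**Lemma 2.** *The spread of $\nu$ is at most*

1. *its radius;*
2. *$\sigma w^{-1/q}$, if $q\ge2$ and $\mathbb E|\langle u,X-b\rangle|^q\le\sigma^q$ for all unit vectors $u$;*
3. *$\sigma\sqrt{2\log(e/w)}$, if $\nu$ is $\sigma$-sub-Gaussian;*
4. *$C\sigma\sqrt{\log(e/w)+p/(wN)}$ with probability at least $1-e^{-p}$, if $\nu/w$ is the empirical measure of $N$ independent samples from a $\sigma$-sub-Gaussian law.*

Thus the spread can stay bounded while the radius grows like $\sqrt p$. The next definition relates a cluster to the two parameters of (PRKM).

**Definition 2** (tight cluster). *Let $\nu$ be a part of $\mu$ with mass $w$, and put $\rho=\sqrt{\gamma/w}$. We call $\nu$ $\theta$-tight if its spread is at most $\theta\rho$ and its radius is at most $\lambda-4\rho$.*

The radius condition is void for $\lambda=\infty$.

## 3 On the robustness of robust $k$-means with spare centers

Spare centers can still be sent to infinity, as in [9]. The results below concern the centers of the heavy cells, which can be read off from the output.

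### 3.1 Arbitrary contamination: a short list of centers

The first result assumes nothing about the data outside one cluster. In particular, the outliers may form a large majority.

**Theorem 1.** *Let $\nu$ be a $\frac1{14}$-tight part of $\mu$ with mass $w$ and mean $b$. Every minimizer of (PRKM) has a center $c_j$ with*

$$\|c_j-b\|\le4\sqrt{\gamma/w}\qquad\text{and}\qquad a_j\ge w/64.$$

*Moreover, no mass of $\nu$ is rejected.*

At most $64/w$ cells are this heavy. If $\nu$ has spread at most $r$ and $\gamma=196\,wr^2$, one of their centers lies within $56r$ of $b$. This gives error $O(\sigma/\sqrt w)$ under bounded covariance and $O(\sigma\sqrt{\log(e/w)})$ for sub-Gaussian clusters. Both orders are optimal for lists whose length does not depend on $p$ [7]. Under bounded covariance, the single price $196\sigma^2$ serves all values of $w$.

For light tails, a price is not even needed. It is enough to run (RKM) with a large fixed $K$.

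**Proposition 1.** *Let $\mathcal C$ minimize (RKM) with $K$ centers and $\lambda<\infty$. Let $\nu$ be a $\sigma$-sub-Gaussian part of $\mu$ with mass $w$, mean $b$ and radius at most $\lambda-d$, where $d>0$. The fraction of $\nu$ that is rejected, or assigned to a center farther than $d$ from $b$, is at most*

$$\frac{2\lambda^2}{Kwd^2}+Ke^{-d^2/(32\sigma^2)}.$$

### 3.2 Restricted robustness for well-clustered data

When the outliers weigh no more than any cluster, each cluster stays almost entirely in one cell.

**Theorem 2** (Dimension-free restricted robustness). *Let $\mu=\nu_0+\nu_1+\dots+\nu_k$. For $l\ge1$, let $\nu_l$ have mass $w_l$ and mean $b_l$, and put $\rho_l=\sqrt{\gamma/w_l}$. Assume that*

- *$\nu_1,\dots,\nu_k$ are $\theta$-tight, with $\theta\le1/400$;*
- *$\|b_l-b_{l'}\|>8(\rho_l+\rho_{l'})$ for $l\ne l'$;*
- *$\nu_0$ is an arbitrary measure of mass $\varepsilon\le\min_lw_l$.*

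*Put $\delta=(84\theta)^2<0.045$. The centers of any minimizer of (PRKM) can be numbered so that:*

1. *for $l\le k$, we have $\|c_l-b_l\|\le4\rho_l$, no mass of $\nu_l$ is rejected, and $\nu_l(A_j)\le\delta w_la_j$ for all $j\ne l$; hence $\nu_l(A_l)\ge(1-\delta)w_l$;*
2. *the spare cells $A_{k+1},\dots,A_K$ have total mass at most $\varepsilon/(1-\delta)$;*
3. *if $\lambda<\infty$, then $K-k\le1.05\,\varepsilon\lambda^2/\gamma$.*

*In particular, $A_1,\dots,A_k$ are the $k$ heaviest cells whenever $\varepsilon<(1-\delta)^2\min_lw_l$.*

For covariances at most $\sigma^2I$, take $\gamma=C\sigma^2$. The required separation then has order $\sigma/\sqrt{\min_lw_l}$, which is optimal [6].

For $k\ge2$ sub-Gaussian clusters of equal mass, the required separation has order $\sigma\sqrt{\log k}$. Even the Bayes classifier needs this order for Gaussians centered at the vertices of a regular simplex.

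The tolerated contamination approaches $\min_lw_l$ as $\theta\to0$. This cannot be exceeded, since outliers of that mass can imitate a cluster.

### 3.3 One cluster: estimation of the mean

**Corollary 1.** *Let $\mu=(1-\varepsilon)P+\varepsilon Q$, with $\varepsilon<1/2$ and $Q$ arbitrary. Let $P$ have mean $b$, covariance at most $\sigma^2I$ and radius at most $\lambda-6\sqrt\gamma$. If $\gamma\ge400^2\sigma^2/(1-2\varepsilon)$, then the center of the heaviest cell of any minimizer of (PRKM) lies within $3\sqrt{\gamma\varepsilon}$ of $b$.*

At the smallest allowed price, the error is $O(\sigma\sqrt{\varepsilon/(1-2\varepsilon)})$. A standard example shows that this order is optimal for all $0<\varepsilon<1/2$. Take

$$\mu=\varepsilon\delta_{-z}+(1-2\varepsilon)\delta_0+\varepsilon\delta_z,\qquad\|z\|^2=\frac{\sigma^2(1-\varepsilon)^2}{\varepsilon(1-2\varepsilon)}.\tag{2}$$

Either outer atom may be the contamination. The two resulting laws $P$ have covariance at most $\sigma^2I$, and their means are $2\sigma\sqrt{\varepsilon/(1-2\varepsilon)}$ apart.

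Lighter tails permit a smaller error, which we obtain by making small cells cheaper. Let $\Gamma:(0,1]\to(0,\infty)$ be non-decreasing and constant on $[1/4,1]$, with $\Gamma(a)/a$ non-increasing. For a dataset $x_1,\dots,x_n$, minimize over all partitions the quantity

$$\sum_j\Big(\frac1n\sum_{i\in A_j}\|x_i-c_j\|^2+\Gamma(a_j)\Big),\tag{3}$$

where $c_j$ is the mean of $A_j$ and $a_j=|A_j|/n$.

**Proposition 2.** *Let $0<\varepsilon\le1/100$, and let $\mathcal I$ be a set of at least $(1-\varepsilon)n$ samples with mean $b$. Suppose that every nonempty $S\subseteq\mathcal I$, with $s=|S|/n$ and mean $m(S)$, satisfies $s\|m(S)-b\|^2\le\Gamma(s)/100$. Then the center of the heaviest cell of any minimizer of (3) lies within $5\sqrt{\varepsilon\Gamma(\varepsilon)}$ of $b$.*

If $\mathcal I$ satisfies the moment condition of Lemma 2(2), the choice $\Gamma(a)=C\sigma^2a^{1-2/q}$ on $(0,1/4]$ gives error $O(\sigma\varepsilon^{1-1/q})$. For a sub-Gaussian sample, the choice $\Gamma(a)=C\sigma^2(p/n+a\log(e/a))$ gives error $O(\sigma\varepsilon\sqrt{\log(1/\varepsilon)}+\sigma\sqrt{\varepsilon p/n})$ with probability at least $1-e^{-p}$, by (6) below. The dependence on $\varepsilon$ is that of the resilience estimators in [16].

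## 4 On the number of spare centers

Could a better proximal map achieve the same with fewer centers? We show that no loss can. Call a measure *standard* if it is $1$-sub-Gaussian and has radius at most $\sqrt p$. Its covariance is then at most $I$.

**Theorem 3** (Lower bounds for every loss). *Let $\phi$ be any loss and let $0<\varepsilon<1/2$.*

1. *Let $1\le K\le\varepsilon p/32$. There is a compactly supported $\mu=(1-\varepsilon)P+\varepsilon Q$, with $P$ standard, that has the following property. For every $K'\le K$, some minimizer of (GKM) with $K'$ centers has all its centers at distance at least $\varepsilon\sqrt{p/K}/21000$ from the mean of $P$.*

2. *Let $K\ge k\ge2$, $w=(1-\varepsilon)/k\ge\varepsilon$, $v\ge1$ and $L>0$, and suppose that*
$$K-k+1\le\frac{\varepsilon p}{38\,wv^2}.$$
*There is a compactly supported $\mu$, made of outliers of mass $\varepsilon$ and $k$ standard clusters of mass $w$ with means at least $v$ apart, that has the following property. For every $K'\le K$, every minimizer of (GKM) with $K'$ centers has at most one center within distance $L$ of $(b_1+b_2)/2$.*

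Since $L$ is arbitrary in the second part, the first two clusters either share their nearest center or are arbitrarily far from all centers.

To compare with Theorem 2, take standard clusters of mass $w\ge\varepsilon$ with $C\sqrt{\log k}\le v\le4\sqrt p$. Set $\lambda=2\sqrt p$ and $\gamma=w(v/17)^2$. Theorem 2 then recovers the clusters with at most $1214\,\varepsilon p/(wv^2)$ spare centers. The two bounds agree up to constants.

For estimation, define a *$K$-center procedure* to be a loss $\phi$ together with a rule of the following kind. The rule sees $\mu$, chooses $K'\le K$, receives a minimizer of (GKM) with $K'$ centers, and returns one of these centers. Its error is the distance from that center to the mean of $P$. We take the worst case over the minimizer received and over all $\mu=(1-\varepsilon)P+\varepsilon Q$ in which $P$ has covariance at most $I$ and radius at most $\sqrt p$.

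**Corollary 2.** *For $2/p\le\varepsilon\le1/100$ and every $K\ge1$, the infimum of the worst-case error over all $K$-center procedures is, up to absolute constant factors,*

$$\sqrt\varepsilon+\varepsilon\sqrt{p/K}.\tag{4}$$

*Hard thresholding attains this order.*

So the error falls from $\varepsilon\sqrt p$ with one center to the minimax order $\sqrt\varepsilon$ with about $\varepsilon p$ centers. The hard clusters are sub-Gaussian but not Gaussian, and we make no lower-bound claim for exactly Gaussian clusters of known variance.

## 5 Relating (PRKM) to Ward's method

The expression in Lemma 1(2) is Ward's merging cost [17], and alternating merges with splits goes back to ISODATA [1]. We analyze a search of this type for the objective (3) with $\Gamma\equiv\gamma$, which corresponds to (PRKM) with $\lambda=\infty$.

Start from $n$ singletons. As long as one of the following moves lowers the objective by at least $\gamma/3$, perform it.

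1. Merge two cells.
2. Split a cell $A$ with center $c$ along a candidate set.

The candidate sets are found as follows. For each $q\in\{1,\dots,|A|\}$, find a feasible $\omega$ that attains at least half of

$$M_q=\max\Big\{\Big\|\sum_{i\in A}\omega_i(x_i-c)\Big\|:\ \omega\in[-1,1]^A,\ \|\omega\|^2\le q\Big\}.$$

The candidates are the level sets $\{i:\omega_i\ge\tau\}$ and $\{i:\omega_i\le-\tau\}$ for $\tau>0$. Nesterov's semidefinite rounding [14] supplies such an $\omega$.

**Theorem 4.** *Let $\varepsilon\le1/40000$. Suppose that a set of at least $(1-\varepsilon)n$ samples has mean $b$ and covariance at most $\sigma^2I$, and put $\gamma=16\sigma^2>0$. The search stops after at most $3n$ moves and runs in randomized polynomial time. With probability at least $1-1/n$, the center of its heaviest cell lies within $300\,\sigma\sqrt\varepsilon$ of $b$.*

## 6 Conclusions

With a suitable price on centers, hard-thresholded robust $k$-means attains the optimal orders for mean estimation under bounded covariance, for list decoding, and for the recovery of separated clusters. On the classes of Section 4, its dependence on the dimension is governed by the number of spare centers, and no other loss improves the trade-off by more than a constant. The price must be chosen from a bound on the scale of the clusters. We have proved efficiency only for one cluster and small contamination. Whether a simple local search attains Theorems 1 and 2 remains open.

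# A Appendix

## A.1 Proof of Lemma 1

Any assignment of points to centers, or to rejection, gives an upper bound on the risk. We compare the minimizer with several modifications.

1. If $K\ge2$, a center with $a_j=0$ could be deleted. If $K=1$, it could be moved to a point of the support, which lowers the risk. Replacing $c_j$ by the mean $m$ of its cell lowers the risk by at least $a_j\|c_j-m\|^2$, so $c_j=m$.
2. Replacing $c_i$ and $c_j$ by the mean of $A_i\cup A_j$ saves at least $\gamma$. It raises the risk by at most the stated expression.
3. Adding $z$ costs at most $\gamma$ and lowers the risk by the stated integral.
4. Replace $c_i$ by $z$. The cost of $A_i$ rises by at most $a_i\|c_i-z\|^2$. Every other point may keep its old cost or use $z$.
5. Delete $c_j$ and reject $A_j$.
6. Put $\xi'=\mu|_{A_j}-\xi$ and $o=a_j-s$. The case $o=0$ follows from part 1. Otherwise, part 3 with $z=m(\xi')$ gives $o\|m(\xi')-c_j\|^2\le\gamma$. By part 1, $s(m(\xi)-c_j)=-o(m(\xi')-c_j)$. ∎

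## A.2 Proof of Lemma 2

Part 1 is clear. Let $\xi$ be a part of mass $s$. Then $\xi/s$ has density at most $w/s$ with respect to $\nu/w$. Under the moment condition, Jensen's inequality gives

$$\|m(\xi)-b\|\le\sigma(w/s)^{1/q}=\sigma w^{-1/q}(w^2/s)^{1/q},$$

which proves part 2.

In the sub-Gaussian case, Jensen's inequality gives $e^{\langle y,m(\xi)-b\rangle}\le(w/s)e^{\sigma^2\|y\|^2/2}$. Optimizing over $y$,

$$\|m(\xi)-b\|^2\le2\sigma^2\log(w/s).\tag{5}$$

Part 3 follows from $\log(w/s)\le\log(e/w)\max\{1,w^2/s\}$.

For part 4, a $\frac12$-net of the sphere shows that a centered $\sigma$-sub-Gaussian vector $Z$ satisfies $\mathbb P\{\|Z\|^2>8\sigma^2(p\log5+t)\}\le e^{-t}$. Apply this to the normalized, centered sum over each subset $S$ of size $i$, with $t=p+2i\log(eN/i)$. Let $b_0$ be the population mean. By a union bound, with probability at least $1-e^{-p}$,

$$\|m(S)-b_0\|^2\le C\sigma^2\big(p/i+\log(eN/i)\big)\quad\text{for all }i\text{ and all }|S|=i.\tag{6}$$

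The mean of a part of mass $s$ is a convex combination of means of subsets of size $\max\{1,\lfloor Ns/w\rfloor\}\ge Ns/(2w)$. Using (6) for this size and for $i=N$ gives

$$\|m(\xi)-b\|^2\le C\sigma^2\Big(\frac{p}{wN}\cdot\frac{w^2}{s}+\log\frac{2ew}{s}\Big).$$

We conclude as in part 3. ∎

## A.3 Proof of Theorem 1

We first fix notation for a $\theta$-tight $\nu$. Put $s_j=\nu(A_j)$ and $d_j=\|c_j-b\|$. When $s_j>0$, let $m_j$ be the mean of $\nu$ on $A_j$, and put $h_j=\|m_j-b\|$. Cells with $s_j=0$ are ignored whenever we bound the mass of $\nu$. Let $c_*$ be a center nearest to $b$. Then

$$h_j>\theta\rho\ \Longrightarrow\ s_jh_j^2\le\theta^2\gamma w,\tag{7}$$

$$c_j\ne c_*\ \Longrightarrow\ \gamma\le4a_jd_j^2,\tag{8}$$

$$\int_{A_j}\big(D(x)-\|x-z\|^2\big)\,d\nu=s_j\big(\|m_j-c_j\|^2-\|m_j-z\|^2\big).\tag{9}$$

Here (7) follows from (1), and (8) follows from Lemma 1(2) and $\|c_j-c_*\|\le2d_j$. Identity (9) is the variance decomposition.

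Call a cell *far* if $d_j>4\rho$. We bound the mass of $\nu$ that is rejected or lies in far cells.

Take $z=b$. For a far cell with $h_j\le d_j/4$, the quantity (9) is at least $s_jd_j(d_j-2h_j)\ge8\rho^2s_j$. For a rejected point of $\nu$, the integrand is at least $\lambda^2-(\lambda-4\rho)^2\ge16\rho^2$. By Lemma 1(3), these cells and points carry $\nu$-mass at most $\gamma/(8\rho^2)=w/8$.

A far cell with $h_j>d_j/4$ has $h_j>\rho$, so (7) gives $s_j\le16\theta^2\gamma w/d_j^2$. If $c_j\ne c_*$, this is at most $64\theta^2wa_j$ by (8). If $c_j=c_*$, it is at most $\theta^2w^2$. These cells therefore carry at most $65\theta^2w<3w/8$.

Hence at least half of $\nu$ lies in cells with $d_j\le4\rho$. If the cell of $c_*$ is the only such cell, its mass is at least $w/2$. Any other such cell has $a_j\ge\gamma/(64\rho^2)=w/64$ by (8).

Finally, $\|c_*-b\|\le4\rho$, so $\nu$ is supported in $B(c_*,\lambda)$ and none of it is rejected. ∎

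## A.4 Proof of Proposition 1

We claim that Lemma 1(3) holds with $\gamma=\lambda^2/K$. If $|\mathcal C|<K$, adding a center gains nothing. Otherwise, delete the center of the lightest cell, which raises the risk by at most $\lambda^2/K$. Deletion can only increase the gain from adding $z$, so the claim follows from optimality.

As in A.3, take $z=b$. The gain per unit of $\nu$-mass is at least $d^2/2$ on rejected points and on cells with $d_j>d$ and $h_j\le d_j/4$. Their $\nu$-mass is thus at most $2\lambda^2/(Kd^2)$.

Every other cell with $d_j>d$ has $h_j>d/4$. By (5), it has $s_j\le we^{-d^2/(32\sigma^2)}$, and there are at most $K$ such cells. ∎

## A.5 Proof of Theorem 2

Write $s_{lj},d_{lj},m_{lj},h_{lj}$ for the quantities of A.3 attached to $\nu_l$. Let $c_l$ be a center nearest to $b_l$. By Theorem 1, $d_{ll}\le4\rho_l$ and no inlier is rejected. The sets $N_l=\{j:d_{lj}\le8\rho_l\}$ are disjoint by the separation assumption, so $c_1,\dots,c_k$ are distinct.

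The cell $A_j$ lies in the half-space of points at least as close to $c_j$ as to $c_l$, and so does $m_{lj}$. Therefore $d_{lj}-h_{lj}\le d_{ll}+h_{lj}$, that is,

$$h_{lj}\ge(d_{lj}-d_{ll})/2.\tag{10}$$

**Step 1: cells near a cluster have limited mass.** If $j\notin N_l$, then (10) gives $h_{lj}\ge d_{lj}/4>\theta\rho_l$. By (7) and (8), $s_{lj}\le64\theta^2w_la_j$.

A cell in $N_l$ lies outside every other $N_{l'}$. It therefore receives at most $64\theta^2a_j\le a_j/2500$ from the other clusters. Since $\varepsilon\le w_l$,

$$\sum_{j\in J}a_j\le1.001\Big(w_l+\sum_{j\in J}s_{lj}\Big)\qquad\text{for every }J\subseteq N_l.\tag{11}$$

For $j\in N_l\setminus\{l\}$, Lemma 1(2) and (11) give

$$\gamma\le\tfrac14(a_l+a_j)(2d_{lj})^2\le2.002\,w_ld_{lj}^2.$$

Consequently,

$$d_{lj}\ge0.7\rho_l\qquad\text{for all }j\ne l.\tag{12}$$

**Step 2: no second center is almost as close as the nearest one.** We claim that

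$$d_{lj}\ge1.05\,d_{ll}\qquad\text{for all }j\ne l.\tag{13}$$

Put $d=d_{ll}$, and suppose that $d_{lj_0}<1.05d$ for some $j_0\ne l$. Then $j_0\in N_l$, and $d>\frac23\rho_l$ by (12). Choose $i\in\{l,j_0\}$ with $s_{li}\le w_l/2$. By (11), $a_i\le1.502\,w_l$.

Let $z$ be the point of the segment $[b_l,c_i]$ at distance $3d/4$ from $b_l$. Then $\|c_i-z\|\le0.3d$, so

$$a_i\|c_i-z\|^2<0.136\,w_ld^2.\tag{14}$$

Call a cell *skewed* if $h_{lj}>d_{lj}/40$. Such a cell has $h_{lj}>\rho_l/60>\theta\rho_l$, so (7) gives $s_{lj}\le1600\theta^2\gamma w_l/d_{lj}^2$. For $j\ne l$, this is at most $6400\theta^2w_la_j$ by (8). For $j=l$, it is at most $3600\theta^2w_l$. The skewed cells thus carry $\nu_l$-mass at most $10^4\theta^2w_l\le w_l/16$.

The cells other than $A_i$ that are not skewed therefore carry at least $7w_l/16$. Each of them has $d_{lj}\ge d$, and so

$$\|m_{lj}-c_j\|^2-\|m_{lj}-z\|^2\ge\Big[\big(\tfrac{39}{40}\big)^2-\big(\tfrac{31}{40}\big)^2\Big]d_{lj}^2\ge0.35\,d^2.$$

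By (9), the left side of Lemma 1(4) is at least $\frac7{16}\cdot0.35\,w_ld^2>0.15\,w_ld^2$. This contradicts (14) and proves (13).

**Step 3: conclusion.** For $j\ne l$, inequalities (10), (12) and (13) give

$$h_{lj}\ge d_{lj}/42\ge\rho_l/60>\theta\rho_l.$$

By (7) and (8), $s_{lj}\le4\cdot42^2\,\theta^2w_la_j=\delta w_la_j$. This proves part 1.

For $j>k$, summing over $l$ gives $a_j\le\nu_0(A_j)+\delta a_j$, which proves part 2. Each spare cell has mass at least $\gamma/\lambda^2$ by Lemma 1(5), which proves part 3. The last assertion follows by comparing $(1-\delta)w_l$ with $\varepsilon/(1-\delta)$. ∎

## A.6 Proof of Corollary 1

Put $\nu_1=(1-\varepsilon)P$. We have $4\rho_1\le6\sqrt\gamma$, so Lemma 2(2) shows that $\nu_1$ is $\theta$-tight with $\theta=\sigma/\sqrt\gamma$. Theorem 2 applies with $k=1$ and $\delta\le0.045(1-2\varepsilon)$. Since

$$(1-\delta)^2(1-\varepsilon)\ge1-\varepsilon-2\delta>\varepsilon,$$

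the heaviest cell is $A_1$.

Let $s$ and $m$ be the mass and mean of $\nu_1$ on $A_1$. Then $s\ge0.47$, and Lemma 1(6) gives $s\|m-c_1\|\le\sqrt{\gamma\varepsilon}$.

The mass of $\nu_1$ outside $A_1$ is at most $\delta\varepsilon/(1-\delta)\le\varepsilon$. By the Cauchy–Schwarz inequality,

$$s\|m-b\|=\Big\|\int_{\mathbb R^p\setminus A_1}(x-b)\,d\nu_1\Big\|\le\sigma\sqrt\varepsilon\le\frac{\sqrt{\gamma\varepsilon}}{400}.$$

Adding the two bounds and dividing by $s$ proves the claim. ∎

## A.7 Proof of Proposition 2

Let $s_j$ and $o_j$ be the masses of the inliers and outliers in $A_j$. Let $m_j$ be the mean of those inliers, and put $d_j=\|c_j-b\|$ and $\Gamma(0)=0$. Splitting off the outliers of $A_j$ raises the total price by at most $\Gamma(o_j)$. As in Lemma 1(6),

$$s_j\|m_j-c_j\|\le\sqrt{o_j\Gamma(o_j)}.\tag{15}$$

Call a cell *pure* if $o_j\le a_j/25$. The other cells have total mass at most $25\varepsilon\le1/4$. For a pure cell, (15) and the hypothesis give

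$$\sqrt{a_j}\,d_j\le\Big(\frac{0.2}{0.96}+\frac{0.1}{\sqrt{0.96}}\Big)\sqrt{\Gamma(a_j)}\le\frac13\sqrt{\Gamma(a_j)}.$$

Let $A_1$ be the heaviest pure cell. Suppose that there are other pure cells, and let $G>0$ be the sum of their prices. Since $\Gamma(a)/a$ is non-increasing, each of them has $a_j(d_j+d_1)^2\le\frac49\Gamma(a_j)$. Merging all pure cells therefore raises the quadratic cost by at most $4G/9$.

If $a_1\ge1/4$, this merge lowers the price by $G$. If $a_1<1/4$, the other pure cells have total mass at least $1/2$, and each has $\Gamma(a_j)\ge4a_j\Gamma(1)$. Then $G\ge2\Gamma(1)$, and the price falls by at least $G/2$. Both cases contradict optimality.

Thus $A_1$ is the only pure cell, so $a_1\ge3/4$ and $s_1\ge0.72$. The inliers outside $A_1$ have mass $t\le25\varepsilon$. Applying the hypothesis to them gives

$$s_1\|m_1-b\|\le\sqrt{t\,\Gamma(t)}/10\le2.5\sqrt{\varepsilon\Gamma(\varepsilon)}.$$

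Together with (15), this yields $d_1\le(3.5/0.72)\sqrt{\varepsilon\Gamma(\varepsilon)}$. ∎

## A.8 Proof of Theorem 3

All measures below have compact support, so (GKM) has minimizers by lower semi-continuity. For a loss $\phi$, each nonempty set $\{\phi>s\}$ with $s\ge0$ is an open half-line. By the layer-cake formula, if $\sup\phi\le1$,

$$\mathbb P\{Z\le y\}\le\mathbb P\{Z'\le y\}+\kappa\ \text{ for all }y\quad\Longrightarrow\quad\mathbb E\phi(Z')\le\mathbb E\phi(Z)+\kappa.\tag{16}$$

For $\kappa=0$, this holds for every loss.

Let $X=WU$, where $U$ is uniform on the unit sphere and $W$ is independent of $U$, with the symmetric triangular density on $[\sqrt p/2,\sqrt p]$. The even moments of a coordinate of $\sqrt p\,U$ are at most those of a standard Gaussian, so the law of $X$ is standard. The distribution function $F$ of $W$ has $F'\le4/\sqrt p$, and $F'$ is $(16/p)$-Lipschitz.

The first lemma shows that a bounded loss hardly notices how $X$ is served.

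**Lemma 3.** *For all $c$, all $y$, and all nonempty finite sets $\mathcal C$,*

$$\big|\mathbb P\{\|X-c\|\le y\}-F(y)\big|\le\frac{24\|c\|^2}{p},\qquad\mathbb P\{\operatorname{dist}(X,\mathcal C)\le y\}\le F(y)+\frac{4|\mathcal C|}{p}.$$

*Proof.* For the first bound, we may assume $\|c\|<\sqrt p/4$, since otherwise its right side exceeds $1$. We may also assume $y\ge\sqrt p/4$, since otherwise both probabilities vanish. With $T=\langle U,c\rangle$, the event $\|X-c\|\le y$ is

$$W\le T+\sqrt{y^2-\|c\|^2+T^2}.$$

The square root is within $\|c\|^2/y$ of $y$. Replacing it by $y$ changes the probability by at most $16\|c\|^2/p$. Since $\mathbb ET=0$ and $\mathbb ET^2=\|c\|^2/p$, Taylor's formula gives $|\mathbb EF(y+T)-F(y)|\le8\|c\|^2/p^2$.

For the second bound, let $M$ be the squared norm of the projection of $U$ on the span of $\mathcal C$. Then $M$ is independent of $W$, and $\mathbb EM\le|\mathcal C|/p$. Moreover,

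$$\operatorname{dist}(X,\mathcal C)\ge W\sqrt{1-M}\ge W-\sqrt p\,M.$$

The probability in question is thus at most $\mathbb EF(y+\sqrt p\,M)\le F(y)+4\,\mathbb EM$. ∎

The second lemma shows that distant atoms then take all centers but one. Fix a unit vector $u$.

**Lemma 4.** *Let $\xi$ be supported in $B(0,L_0)$. Let $\eta_1,\dots,\eta_N\ge\eta>0$ satisfy $|\xi|+\sum_i\eta_i=1$. Suppose that every loss $\psi\le1$ and every set $\mathcal C$ of $j\ge2$ points satisfy*

$$\int\psi(\|x\|)\,d\xi\le\int\psi(\operatorname{dist}(x,\mathcal C))\,d\xi+\tfrac34(j-1)\eta.\tag{17}$$

*Then, for every loss $\phi$ and every $L\ge3L_0$, there are points $z_i=L_iu$, with $L_1\ge4L$ and $L_{i+1}\ge4L_i$, that have the following property. For $\mu=\xi+\sum_i\eta_i\delta_{z_i}$ and $K'\le N+1$, every minimizer of (GKM) with $K'$ centers has at most one center in $B(0,L)$.*

*Proof.* The balls $B_0=B(0,L)$ and $B_i=B(z_i,L_i/4)$ are pairwise disjoint.

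Suppose first that $\phi$ is unbounded. Choose the $L_i$ successively so that $\eta\,\phi(L_i/4)>\phi(L_{i-1})$. Placing centers at $0$ and at the $K'-1$ farthest atoms gives risk at most $\phi(L_{N-K'+1})$. A minimizer must therefore have a center in each of the $K'-1$ corresponding balls.

Now suppose that $\phi$ is bounded, and scale it so that $\sup\phi=1$. Put $\zeta=\eta/10$. Enlarging $L$ only strengthens the claim, so assume $\phi(L/2)\ge1-\zeta$. Take $L_i=4^iL$.

Suppose that a minimizer has a set $\mathcal C_0$ of $j\ge2$ centers in $B_0$. Then at least $j-1$ of the balls $B_1,\dots,B_N$ contain no center. Replace $\mathcal C_0$ by the origin and $j-1$ of the corresponding atoms. The cost changes as follows.

- The cost of $\xi$ rises by at most $\frac34(j-1)\eta+\zeta|\xi|$. This follows from (17), because the centers outside $B_0$ are at distance at least $L/2$ from the support of $\xi$.
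- The loss of each chosen atom falls from at least $1-\zeta$ to $0$.
- The loss of any other atom rises by at most $\zeta$. Either its nearest center is kept, or its loss was already at least $1-\zeta$.

The total change is at most $\frac34(j-1)\eta+\zeta-(j-1)\eta(1-\zeta)<0$, a contradiction. ∎

**Proof of part 2.** Let $\xi$ be $w$ times the sum of the laws of $X+\frac v2u$ and $X-\frac v2u$. These are the first two clusters. By Lemma 3 and (16), the first integral in (17) exceeds the second by at most

$$\frac{2w(6v^2+4j)}{p}\le\frac{28\,wv^2(j-1)}{p}.$$

So (17) holds with $\eta=\varepsilon/(K-k+1)$.

Take $k-2$ atoms of mass $w\ge\eta$ as the other clusters, and $K-k+1$ atoms of mass $\eta$ as the outliers. Then $N=K-1$. Lemma 4, with $L$ enlarged to exceed $v$ and $3L_0$, gives the claim.

**Proof of part 1.** Let $P$ be the law of $X$, and put

$$t=\frac{\sqrt{p/K}}{32},\qquad\beta=\frac{\varepsilon t}{648},\qquad\eta=\frac{\varepsilon}{2K}.$$

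Let $Y=tu+W'U'$. Here $W'$ is uniform on $[\sqrt p/4,5\sqrt p/4]$, and $U'$ is independent of $W'$ and uniform on the unit sphere of $u^\perp$. Let $\xi=(1-\varepsilon)P+\frac\varepsilon2\operatorname{law}(Y)$, and use $N=K$ atoms of mass $\eta$.

We first check (17). We have $\|Y\|\le W'+2t^2/\sqrt p$. Projecting onto $u^\perp$ and arguing as in Lemma 3 gives

$$\mathbb P\{\operatorname{dist}(Y,\mathcal C)\le y\}\le\mathbb P\{W'\le y\}+\frac{5j}{4(p-1)}.$$

By these bounds, Lemma 3 and (16), the first integral in (17) exceeds the second by at most

$$\frac{4j}p+\frac{\varepsilon t^2}p\le(j-1)\Big(\frac8p+\frac{\eta}{512}\Big)\le\frac34(j-1)\eta.$$

The last step uses $K\le\varepsilon p/32$. Apply Lemma 4 with $L_0=2\sqrt p$ and $L=3L_0$.

Take a minimizer, and suppose that it has a center $c=\alpha u+c_\perp$, with $c_\perp\perp u$ and $\|c\|<\beta$. This is its only center in $B(0,L)$, so it is a nearest center for all of $\xi$. Replace it by $c'=2\beta u+c_\perp$, which has $2\beta\le\|c'\|\le\sqrt5\,\beta$. Every atom, and every value of $Y$, is closer to $c'$ than to $c$. We claim that

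$$\xi(B(c',y))\ge\xi(B(c,y))\qquad\text{for all }y.\tag{18}$$

Outside $J=[\frac38\sqrt p,\frac98\sqrt p]$, the two balls have equal $P$-mass, so (18) holds.

Let $y\in J$. By Lemma 3, passing from $c$ to $c'$ lowers the $P$-mass by at most $24(\beta^2+5\beta^2)/p=144\beta^2/p$. With $T'=\langle U',c_\perp\rangle$, the event $\|Y-c\|\le y$ is

$$W'\le T'+\sqrt{y^2-(t-\alpha)^2-\|c_\perp\|^2+T'^2}.$$

For both $c$ and $c'$, the right side lies in $[y-2t,\,y+\beta]$, which is inside the support of $W'$. Changing $\alpha$ to $2\beta$ raises the radicand by at least $\beta(2t-3\beta)\ge t\beta$. It therefore raises the square root by at least $t\beta/(2y)$, and the probability by at least $4t\beta/(9p)$. After multiplication by $\varepsilon/2$, this gain equals $144\beta^2/p$. This proves (18).

By (16) with $\kappa=0$, the modified set is again a minimizer. All its centers have norm at least $\beta=\varepsilon\sqrt{p/K}/20736$. ∎

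## A.9 Proof of Corollary 2

For the upper bound, take

$$\lambda=10^4\sqrt p,\qquad\gamma=\max\{2\cdot10^5,\ 1.1\,\varepsilon\lambda^2/K\}.$$

Then $6\sqrt\gamma\le0.63\lambda$, so Corollary 1 applies with $\sigma=1$. By Theorem 2(3), a minimizer of (PRKM) has fewer than $K$ spare centers, so its size $K'$ is at most $K$. Every minimizer of (RKM) with $K'$ centers also minimizes (PRKM). The center of its heaviest cell has error at most $3\sqrt{\gamma\varepsilon}$, which is at most a constant times (4).

For the lower bound, example (2) with $\sigma=1$ has $\|z\|^2\le2/\varepsilon\le p$. It is therefore admissible and forces an error of at least $\sqrt\varepsilon$. If $K\le\varepsilon p/32$, Theorem 3(1) supplies the second term of (4). Otherwise that term is at most $\sqrt{32\varepsilon}$. ∎

## A.10 Proof of Theorem 4

The objective starts at $\gamma n$ and stays non-negative, so there are at most $3n$ moves.

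**Finding the candidates.** Nesterov's inequality [14] states the following. Let $G$ and $Z$ be positive semidefinite, let $g\sim N(0,Z)$, and put $\omega_i=\sqrt{Z_{ii}}\operatorname{sign}g_i$. Then $\mathbb E\,\omega^\top G\omega\ge\frac2\pi\operatorname{tr}(GZ)$.

Let $G$ be the Gram matrix of the vectors $y_i=x_i-c$, $i\in A$. Maximize $\operatorname{tr}(GZ)$, to within a factor $0.95$, subject to $Z\succeq0$, $Z_{ii}\le1$ and $\operatorname{tr}Z\le q$. The rounded vector $\omega$ is feasible, so $\omega^\top G\omega\le M_q^2$, and its expectation is at least $0.6M_q^2$. It therefore exceeds $M_q^2/4$ with probability at least $0.4$, unless $M_q=0$.

There are $O(n^2)$ calls in total. With $O(\log n)$ roundings per call, all succeed with probability at least $1-1/n$. We assume that they do.

**The pull of the outliers.** Consider a final cell with inliers $S\ne\emptyset$ and outliers $O$, where $|O|=q\ge1$. Write $y(T)=\sum_{i\in T}y_i$. Then $\|y(S)\|=\|y(O)\|\le M_q$.

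Splitting off a proper subset $T$ lowers the quadratic cost by at least $\|y(T)\|^2/(n|T|)$. Since the search has stopped, every candidate satisfies $\|y(T)\|\le\sqrt{2n\gamma|T|}$.

Let $\omega$ be the vector found for $q$, and let $\omega'$ be $\omega$ clipped to $[-\frac18,\frac18]$. The two level sets at height $\tau$ have at most $q/\tau^2$ elements each. Integrating over $\tau\in[\frac18,1]$,

$$\Big\|\sum_i(\omega_i-\omega_i')y_i\Big\|\le2\log8\cdot\sqrt{2n\gamma q}\le6\sqrt{n\gamma q}.$$

The restriction of $8\omega'$ to $O$ is feasible, so $\|\sum_{O}\omega'_iy_i\|\le M_q/8$.

On $S$, write $y_i=(x_i-m(S))+y(S)/|S|$. The scatter matrix of $S$ about $m(S)$ is at most $n\sigma^2I\preceq n\gamma I$. Hence $\|\sum_S\omega'_iy_i\|\le\sqrt{n\gamma q}+M_q/8$.

Adding the three bounds gives $M_q/2\le7\sqrt{n\gamma q}+M_q/4$. In the notation of A.7, we obtain

$$s_j\|m_j-c_j\|\le28\sqrt{\gamma o_j},\tag{19}$$

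which also holds trivially when $o_j=0$.

**Only one cell is nearly pure.** If $o_j\le10^{-4}a_j$, then (19) and $s_j\|m_j-b\|^2\le\sigma^2$ give $\sqrt{a_j}\,d_j\le0.54\sqrt\gamma$. Merging two such cells would raise the quadratic cost by at most $a_id_i^2+a_jd_j^2<2\gamma/3$, so the search would not have stopped. Hence there is at most one such cell.

All other cells have total mass at most $10^4\varepsilon\le1/4$. So this cell exists and is the heaviest. Call it $A_1$; it has $s_1\ge0.74$. As in A.6, $s_1\|m_1-b\|\le100\,\sigma\sqrt\varepsilon$. Together with (19),

$$\|c_1-b\|\le\frac{112+100}{0.74}\,\sigma\sqrt\varepsilon\le300\,\sigma\sqrt\varepsilon.\qquad∎$$
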